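# Abstaining from Binary Prediction Without Coin Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax optimal way to aggregate an ensemble into an abstaining classifier flips a coin to decide whether to answer, while the classical reject rules use a fixed region. We determine how much the coin is worth. With a fixed cost $c$ for abstaining, giving it up multiplies the minimax loss by at most $1/(1-kc(1-c)^k)$, where $k=\lfloor 1/c\rfloor$, and this is sharp for every $c\le 1/2$. For the error rate among the predictions actually made, no constant factor suffices. The worst factor on $n$ test examples is exactly the harmonic number $H_n$. For ensembles of $p$ binary classifiers, it equals a quantity attached to the hyperplanes spanned by vertices of the cube, which we show is $\frac12p\ln p-O(p)$. Finally, the best error rate attainable without the coin is NP-hard to approximate within any constant.

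## 1 Introduction

A screening laboratory reports a result on some samples and sends the others away for review. It is offered a protocol with the best possible error guarantee, but the protocol says to decide each doubtful referral by lottery. The laboratory would rather have a fixed rule, which can be audited and gives the same answer every time. It needs to know how much of the guarantee such a rule can keep.

When the label probabilities are known, this issue hardly arises: the optimal reject rule thresholds a confidence score [Cho70]. Standard learning methods follow suit and reject a band of low margins [FMS04, BW08].

Balsubramani [Bal16] treats a semi-supervised setting in which the labels are known only through bounds on the performance of an ensemble. His minimax optimal classifier has a *soft* abstain region: it commits with probability equal to its margin, capped at one. He compares it experimentally with margin thresholds. We ask how far its guarantee can be from that of the best classifier with a *hard* abstain region, of any shape.

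Four examples already show a difference. Suppose one predictor gives them the scores $(1,\frac12,\frac14,\frac14)$, and its correlation with the labels is at least $\frac14$. Predicting $+1$ with these probabilities, and abstaining otherwise, is wrong on at most a quarter of the predictions made. Every deterministic classifier can be made wrong on at least half of its predictions.

Without abstention, derandomizing never costs more than a factor of two (see e.g. [LS02]). With abstention, the answer depends on how performance is measured. After giving the setup in Section 2, we find the exact factor for each fixed abstaining cost in Section 3. It lies between $4/3$ and $e/(e-1)$. In Section 4 we turn to the Pareto frontier between abstaining and erring. At a given abstain rate $\alpha$, an error of $v$ can grow to about $\sqrt{\alpha v}$. Even if the hard classifier may abstain as often as it likes, its error rate when committing can be larger by a logarithmic factor.

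Our main result, in Section 5, determines this last factor for ensembles of $p$ binary classifiers. It is $1$ for $p\le3$, is $3/2$ for $p=4$, and grows as $\frac12p\ln p$. There are such ensembles for which no hard classifier can guarantee an error rate below $49\%$, while a soft one guarantees $O(1/(p\log p))$. Section 6 discusses earlier work and computation. All proofs are in Appendix A.

## 2 The Semi-Supervised Game

We use the setting of [BF15, Bal16]. The predictions of $p$ ensemble members on $n$ test examples form a matrix $F\in[-1,1]^{p\times n}$, with columns $x_1,\dots,x_n$. The ensemble is *binary* if all entries are $\pm1$. An adversary picks the mean labels from
$$Z=\{z\in[-1,1]^n:\tfrac1nFz\ge b\}.$$
We assume throughout that $Z$ is nonempty and that some $b_i$ is positive.

A *classifier* is a vector $u\in[-1,1]^n$. On example $j$ it predicts $\operatorname{sgn}(u_j)$ with probability $|u_j|$, and otherwise abstains. We set $\operatorname{sgn}(0)=1$. The classifier is **hard** if $u\in\{-1,0,1\}^n$. Its coverage and its worst-case error are
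$$\operatorname{cov}(u)=\frac1n\sum_j|u_j|,\qquad \operatorname{err}(u)=\max_{z\in Z}\frac1{2n}\sum_j(|u_j|-u_jz_j).$$
Its *abstain rate* is $1-\operatorname{cov}(u)$, and its *conditional error* is $\operatorname{err}(u)/\operatorname{cov}(u)$. For $0<c\le\frac12$, define
$$V_c=\min_u\big[\operatorname{err}(u)+c(1-\operatorname{cov}(u))\big],\qquad R=\min_{u\ne0}\frac{\operatorname{err}(u)}{\operatorname{cov}(u)}.$$
Write $V_c^H$ and $R^H$ for the same minima over hard classifiers.

A row of $F$ with $b_i>0$ shows that $R<\frac12$. The classifiers of [Bal16] may also randomize the predicted label. This amounts to replacing some abstentions by fair guesses, so it lowers neither $V_c$ nor $R$. In terms of the Pareto frontier $V(\alpha)$ of that paper, $R=\min_{\alpha<1}V(\alpha)/(1-\alpha)$.

For a weight vector $\sigma$, call $x^\top\sigma$ the *score* of $x$ and $|x^\top\sigma|$ its *margin*. For $\sigma\ge0$ put
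$$\delta(\sigma)=\frac12\Big(\frac1n\sum_j|x_j^\top\sigma|-b^\top\sigma\Big).$$
This is nonnegative because $Z$ is nonempty.

**Theorem 1** ([Bal16]). *With $[t]_+=\max(t,0)$,*
$$V_c=\min_{\sigma\ge0}\Big[\delta(\sigma)+\frac1n\sum_jc\,\big[1-|x_j^\top\sigma|\big]_+\Big].$$
*Clipping the scores of a minimizing $\sigma$ to $[-1,1]$ gives an optimal classifier.*

The same duality argument describes the best hard classifier.

**Proposition 2.** *We have*
$$V_c^H=\min_{\sigma\ge0}\Big[\delta(\sigma)+\frac1n\sum_j\min\big(c,\big[1-|x_j^\top\sigma|\big]_+\big)\Big].$$
*For a minimizing $\sigma$, it is optimal to predict the sign of the score when the margin is at least $1-c$, and to abstain otherwise.*

So a band of low margins is the right shape for a hard abstain region. Its weights, however, minimize a different and nonconvex objective.

## 3 Hard Abstention with a Fixed Cost

Fix a classifier $u$ and order the examples so that $|u_1|\ge\dots\ge|u_n|$. For $0\le l\le n$, the $l$-th **truncation** of $u$ is the hard classifier that predicts $\operatorname{sgn}(u_j)$ for $j\le l$ and abstains elsewhere. Let $d(l/n)$ be its error, and extend $d$ to $[0,1]$ by linear interpolation. Also put
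$$\phi(s)=|u_{\lceil ns\rceil}|,\qquad U(s)=\int_0^s\phi .$$

A labeling that hurts a truncation must also hurt $u$, even if its errors fall where $u$ commits least often.

**Lemma 3.** *For all $s\in[0,1]$, we have $U(s)-U(s-d(s))\le\operatorname{err}(u)$.*

An ensemble with a single member gives a converse.

**Lemma 4.** *Let $f:(0,1]\to(0,1]$ be nonincreasing, let $v>0$, and put $h_j=f(j/n)$. Consider the ensemble consisting of $h$ alone, with bound $b=\operatorname{cov}(h)-2v$, assumed positive. Then $\operatorname{err}(h)\le v$. Every hard classifier of coverage $s$ has error at least $d$ whenever $0\le d\le s$ and $\int_{s-d}^sf\le v$.*

Together, the lemmas say exactly how far a classifier can get below a line in the abstain/error plane when no hard classifier lies below that line.

**Theorem 5.** *Let $a\in[0,1]$ and $q\in(0,1)$. Let $u$ have abstain rate $\alpha$ and error $v$. Suppose each truncation of $u$ has error at least $q(a-\beta)$, where $\beta$ is the truncation's abstain rate. Then*
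$$\alpha\ \ge\ \sum_{i\ge0}\big[aq(1-q)^i-v\big]_+ .\tag{1}$$
*Conversely, suppose $a,v>0$, equality holds in (1), and $\alpha+2v<1$. Then there are one-member ensembles, with $n\to\infty$, on which every hard classifier has error at least $q(a-\beta)$, while some classifier has error at most $v$ and abstain rate tending to $\alpha$.*

Taking the line of slope $-c$ settles the fixed-cost model.

**Theorem 6.** *Let $0<c\le\frac12$ and $k=\lfloor1/c\rfloor$. Then*
$$V_c^H\le\rho(c)\,V_c,\qquad \rho(c)=\frac1{1-kc(1-c)^k},$$
*and no smaller factor is valid. Some truncation of the classifier of Theorem 1 has loss at most $\rho(c)V_c$.*

The factor rises from $4/3$ at $c=\frac12$ to $e/(e-1)$ as $c\to0$. The four-point example of the introduction attains $4/3$. The best truncation can be found by solving $n$ linear programs.

## 4 Hard Abstention with Constrained Abstain Rate

### 4.1 A Prescribed Rate

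In Theorem 6 the hard classifier chooses its own abstain rate. Prescribing that rate can be much more expensive.

**Proposition 7.** *Let $u$ have abstain rate $\alpha$ and error $v$. If a truncation has abstain rate $\beta$ and error $d>0$, then*
$$v\ \ge\ d\Big(1-\frac{\alpha}{\beta+d}\Big).\tag{2}$$
*Conversely, let $\beta\ge0$ and $d>0$ be rational, with $0\le\alpha<\beta+d\le1$. If equality holds in (2) and $\alpha+2v<1$, then on some ensemble a classifier has abstain rate $\alpha$ and error at most $v$, while every hard classifier with abstain rate at most $\beta$ has error at least $d$.*

At $\beta=\alpha$, the worst possible $d$ lies between $\sqrt{\alpha v}$ and $v+\sqrt{\alpha v}$. At $\beta\ge2\alpha$ we get $d\le2v$. A cautious classifier, with $\alpha$ near one, cannot double its abstain rate, so we consider it next.

### 4.2 The Error When Committing

We now let the hard classifier abstain as much as it likes, short of always, and compare conditional errors.

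**Theorem 8.**

1. *On $n$ examples, $R^H\le H_nR$, where $H_n=\sum_{j\le n}1/j$. No smaller factor is valid.*
2. *Let $u$ have coverage $\kappa\in(0,1)$ and conditional error $r$. Let $P>1$ solve $P-\ln P=1+\ln(1/\kappa)$. Then some truncation has coverage at least $\kappa/P$ and conditional error at most $Pr$. There are ensembles and classifiers with coverage tending to $\kappa$ for which $R^H/r\to P$.*
3. *If some $z\in[-1,1]^n$ satisfies $\frac1nFz\ge b+\epsilon\mathbf 1$ with $0<\epsilon\le1$, then $R^H\le(1+\ln(2/\epsilon))R$. A factor $(1-o(1))\ln(1/\epsilon)$ occurs as $\epsilon\to0$.*

The third part covers estimated bounds. If $b$ comes from $m$ labeled examples and leaves slack of order $m^{-1/2}$, the factor is at most $\frac12\ln m+O(1)$.

## 5 Ensembles of Binary Classifiers

The lower bounds so far use a real-valued predictor whose scores range over many scales. A binary classifier has only one scale. In a binary ensemble, any others must come from cancellation among the votes.

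Call the elements of $\{\pm1\}^p$ *vertices*.

**Definition 9.** A nonzero $\sigma\in\mathbb R^p$ is **rigid** if the vertices orthogonal to it span $\sigma^\perp$. For any nonzero $\sigma$, let $\mu_1<\dots<\mu_J$ be the distinct nonzero margins of the vertices, and let $\mu_0=0$. Define
$$\Lambda(\sigma)=\sum_{i=1}^J\Big(1-\frac{\mu_{i-1}}{\mu_i}\Big),\qquad \Lambda_p=\max_{\sigma\in\mathbb R^p\text{ rigid}}\Lambda(\sigma).$$

A rigid weighting is one that is determined, up to scale, by its tied votes. Equal weights are rigid when $p$ is even, and have $\Lambda=H_{p/2}$.

**Theorem 10.** *For every ensemble of $p$ binary classifiers, $R^H\le\Lambda_pR$. No smaller factor is valid. Moreover, for $p\ge4$ and any $q\in(0,\frac12)$, there is such an ensemble, with all $b_i$ equal and positive, for which*
$$R^H\ge q\qquad\text{and}\qquad R\le\frac1{\Lambda_p}\ln\frac1{1-q}.$$

**Theorem 11.** *We have $\Lambda_1=\Lambda_2=\Lambda_3=1$ and $\Lambda_4=\frac32$. The sequence $\Lambda_p$ is nondecreasing, and*
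$$\tfrac12p\ln p-4p\ \le\ \Lambda_p\ \le\ \tfrac12p\ln p+1 .$$

The second part of Theorem 10 is also sharp when the hard error is large.

**Corollary 12.** *Fix $q\in(0,\frac12)$. Over ensembles of $p$ binary classifiers with $R^H\ge q$, the infimum of $R$ is*
$$\frac{2+o(1)}{p\ln p}\,\ln\frac1{1-q}\qquad(p\to\infty).$$

Thus every hard classifier can be almost as bad as guessing while a soft one has conditional error about $2/(p\log_2p)$, and no less.

## 6 Related Work and Discussion

### 6.1 Related Work

With known label probabilities, optimal reject rules randomize only on ties [Cho70, FPV23]. Randomized abstention against an uncertain labeling appears in the linear program of Zhang and Chaudhuri [ZC14], in [Bal16], and in the adversarial games of Fathony et al. [F+18]. We know of no earlier determination of what this randomization gains.

Two works address nearby questions. Neu and Zhivotovskiy [NZ20, Appendix A] observe that online learners must randomize even when they can abstain. Cotter, Narasimhan and Gupta [CNG19] study how well thresholding and hashing preserve the rates of a given stochastic classifier. We compare optimal worst-case guarantees, and our lower bounds apply to every hard classifier.

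Several ingredients are borrowed. The profile $1/s$ behind Theorem 8 is the equal-revenue example from single-price selling (see [GHW01]). Constants like $e/(e-1)$ are familiar from threshold rounding in prize-collecting problems [Goe09]. Lemma 3 is what improves that constant at each positive cost.

The weights in Theorem 11 adapt Håstad's threshold gate with very large weights [Hås94], and the gluing for general $p$ follows an idea of Alon and Vũ [AV97]. Goemans and Goldmann showed that the longest geometrically growing sequences of subset sums of $p$ numbers have length $\Theta(p\log p)$ (see [GGJ17]). Geometric growth does not give our leading constant, since doubling a margin adds only $\frac12$ to $\Lambda$, not $\ln2$. We need rigid weights whose margins fill almost the whole logarithmic range finely.

### 6.2 Computation and Scope

The soft optimum $R$ can be computed by linear programming. By the proof of Theorem 8, its best truncation approximates $R^H$ within a factor $H_n$. Some growth with $n$ is unavoidable unless P = NP.

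**Theorem 13.** *For ensembles with rational predictions, it is NP-hard to approximate $R^H$ within any constant factor.*

The reduction combines instances at separated scales, an idea also used for unique coverage [DFHS08].

All our comparisons concern what can be guaranteed from $F$ and $b$. If the labels are fixed in advance, flipping the coins once and recording the outcomes gives a hard classifier that is good on average. Our lower bounds show that this may fail to be certifiable for every outcome of the flips.

A large gap in conditional error requires small coverage and little slack, by Theorem 8. In particular, the extremal ensembles of Section 5 have enormous test sets. The exact analogue of $\rho(c)$ for binary ensembles remains open.

## References

- [ALMSS98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
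- [AV97] N. Alon, V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 1997.
- [Bal16] A. Balsubramani. Learning to abstain from binary prediction. arXiv:1602.08151.
- [BF15] A. Balsubramani, Y. Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015.
- [BW08] P. Bartlett, M. Wegkamp. Classification with a reject option using a hinge loss. *JMLR*, 2008.
- [Cho70] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.
- [CNG19] A. Cotter, H. Narasimhan, M. Gupta. On making stochastic classifiers deterministic. *NeurIPS*, 2019.
- [DFHS08] E. Demaine, U. Feige, M. Hajiaghayi, M. Salavatipour. Combination can be hard: approximability of the unique coverage problem. *SIAM J. Comput.*, 2008.
- [F+18] R. Fathony et al. Consistent robust adversarial prediction for general multiclass classification. arXiv:1812.07526.
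- [FMS04] Y. Freund, Y. Mansour, R. Schapire. Generalization bounds for averaged classifiers. *Ann. Statist.*, 2004.
- [FPV23] V. Franc, D. Prusa, V. Voracek. Optimal strategies for reject option classifiers. *JMLR*, 2023.
- [GGJ17] M. Goemans, S. Gupta, P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. *IPCO*, 2017.
- [GHW01] A. Goldberg, J. Hartline, A. Wright. Competitive auctions and digital goods. *SODA*, 2001.
- [Goe09] M. Goemans. Combining approximation algorithms for the prize-collecting TSP. arXiv:0910.0553.
- [Hås94] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.
- [LS02] J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.
- [NW78] A. Nijenhuis, H. Wilf. *Combinatorial Algorithms*, 2nd ed. Academic Press, 1978.
- [NZ20] G. Neu, N. Zhivotovskiy. Fast rates for online prediction with abstention. arXiv:2001.10623.
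- [Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- [ZC14] C. Zhang, K. Chaudhuri. Beyond disagreement-based agnostic active learning. *NIPS*, 2014.

## Appendix A: Proofs and Ancillary Results

### A.1 Proofs of the Main Results

Throughout, $\ell=\ln\frac1{1-q}$. Two ancillary lemmas, on duality and on extreme rays, are in Section A.2.

**Proof of Proposition 2.** Substitute formula (6) of Lemma 14 into the definition of $V_c^H$, and minimize over hard $u$ before $\sigma$. By (7), it is best to give each $u_j$ the sign of its score. The objective is then $\delta(\sigma)$ plus an average over the examples. An example contributes $[1-|x_j^\top\sigma|]_+$ if we commit on it and $c$ if we abstain. Choosing the smaller gives the result. ∎

**Proof of Lemma 3.** First let $s=l/n$. Take a worst labeling $z\in Z$ for the $l$-th truncation, and put $\eta_j=\frac12(1-z_j\operatorname{sgn}u_j)\in[0,1]$. Then $\frac1n\sum_{j\le l}\eta_j=d(s)$. Since $|u_j|$ is nonincreasing,
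$$\operatorname{err}(u)\ge\frac1n\sum_{j\le l}|u_j|\eta_j\ge\int_{s-d(s)}^s\phi .$$
Between consecutive multiples of $1/n$, both $U(s)$ and $s-d(s)$ are affine. As $U$ is concave, $U(s)-U(s-d(s))$ is convex there. The bound therefore extends from the endpoints. ∎

**Proof of Lemma 4.** With $\eta=(\mathbf 1-z)/2$, the constraint reads $\frac1n\sum_jh_j\eta_j\le v$. This gives $\operatorname{err}(h)\le v$.

Let a hard classifier commit on $j_1<\dots<j_{ns}$. Let $\theta_l$ be $n$ times the length of $(\frac{l-1}n,\frac ln]\cap(s-d,s]$. Set $\eta_{j_l}=\theta_l$ where the prediction is $+1$, and $\eta_j=0$ everywhere else. The prediction on $j_l$ is then wrong with probability at least $\theta_l$, so the error is at least $d$. The labeling is feasible, because $j_l\ge l$ gives
$$\frac1n\sum_jh_j\eta_j\le\frac1n\sum_l\theta_lf(l/n)\le\int_{s-d}^sf\le v.\qquad∎$$

**Proof of Theorem 5.** Put $s_i=1-a+a(1-q)^i$. The hypothesis says that $d(s)\ge q(s-1+a)$ at multiples of $1/n$, hence everywhere. So
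$$d(s_i)\ge aq(1-q)^i=s_i-s_{i+1},$$
and Lemma 3 gives $U(s_i)-U(s_{i+1})\le v$. It follows that
$$\int_{s_{i+1}}^{s_i}(1-\phi)\ge\big[aq(1-q)^i-v\big]_+ .$$
Summing over $i$ proves (1).

For the converse, define $f_0=v/(aq(1-q)^i)$ on $(s_{i+1},s_i]$. Let $f=\min(1,f_0)$ on $(1-a,1]$, and $f=1$ elsewhere. Then $1-\int_0^1f$ is the right side of (1), which is $\alpha$.

Let $s\in(s_{i+1},s_i]$ and $s'=s-q(s-1+a)$. Then $s'\in(s_{i+2},s_{i+1}]$ and $s_{i+1}-s'=(1-q)(s_i-s)$. Hence
$$\int_{s'}^sf\le\int_{s'}^sf_0=\frac{v\,[(s-s_{i+1})+(s_i-s)]}{aq(1-q)^i}=v.$$
Now apply Lemma 4. Its assumption holds for large $n$, since $\operatorname{cov}(h)\to1-\alpha>2v$. A hard classifier of coverage $s=1-\beta>1-a$ has error at least $s-s'=q(a-\beta)$. For smaller coverage the claimed bound is nonpositive. ∎

**Proof of Theorem 6.** Let $u$ attain $V_c$, with abstain rate $\alpha$ and error $v$. Let $D\le c$ be the smallest loss of a truncation. Theorem 5 applies with $q=c$ and $a=D/c$. Keeping the first $i$ terms of (1) gives
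$$\alpha+iv\ge a\big(1-(1-c)^i\big).$$
Let $\theta=1/c-k$, and average the cases $i=k$ and $i=k+1$ with weights $1-\theta$ and $\theta$. Since $1-\theta c=kc$, we obtain
$$\alpha+v/c\ge a\big(1-kc(1-c)^k\big).$$
Multiplying by $c$ gives $V_c\ge D/\rho(c)$.

For sharpness, use the converse in Theorem 5 with $a=1$, $q=c$ and $v=c(1-c)^k$. Then $\alpha=1-(1-c)^k-kv$, and $\alpha+2v<1$ because $k\ge2$. These ensembles have $V_c^H=c$ and
$$V_c\le c\alpha+v+o(1)=c/\rho(c)+o(1).\qquad∎$$

**Proof of Proposition 7.** By Lemma 3, the average of $\phi$ over $(1-\beta-d,1-\beta]$ is at most $v/d$. As $\phi$ is nonincreasing, so is its average over $(1-\beta-d,1]$. Thus $\alpha\ge(\beta+d)(1-v/d)$, which is (2).

For the converse, take $n$ with $n\beta$ and $nd$ integral. Apply Lemma 4 with $f=1$ on $(0,1-\beta-d]$ and $f=v/d$ afterwards. Then $\operatorname{cov}(h)=1-\alpha$, and $\int_{s-d}^sf=v$ for every $s\ge1-\beta$. ∎

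**Proof of Theorem 8.** *Upper bounds.* Let $u\ne0$ have coverage $\kappa$ and error $v$. Fix $s_0\in(0,1]$, and let $q$ be the smallest conditional error among truncations of coverage at least $s_0$. For $l/n\ge s_0$, Lemma 3 gives
$$q\,\frac ln\,|u_l|\le d(l/n)\,|u_l|\le v.\tag{3}$$
With $s_0=1/n$, dividing by $l$ and summing gives $q\kappa\le vH_n$. This proves the bound in part 1.

In general, (3) implies $qs\phi(s)\le v$ for $s\ge s_0$. Therefore
$$q\kappa\le qU(s_0)+v\ln(1/s_0).\tag{4}$$
For part 2 take $s_0=\kappa/P$. Then $\ln(1/s_0)=P-1$ and $U(s_0)\le\kappa/P$, so (4) gives $q\le Pv/\kappa$.

For part 3 take $s_0=\epsilon/2$. Let $\theta_j$ be $n$ times the length of $(\frac{j-1}n,\frac jn]\cap(0,s_0]$. Replace each label $z_j$ by $(1-\theta_j)z_j-\theta_j\operatorname{sgn}(u_j)$. Every correlation changes by at most $\epsilon$, so the new labeling is feasible. It shows that $v\ge U(s_0)$. Now (4) and $q\le1$ give the bound.

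*Sharpness.* Let $q>0$ be small enough that $\ell<\frac12$. Apply Lemma 4 with $f(s)=\min(1,s_0/s)$ and $v=s_0\ell$, noting that $\operatorname{cov}(h)\ge s_0>2v$. Since $\int_{(1-q)s}^sf\le v$ for all $s$, we get $R^H\ge q$. The conditional error of $h$ is at most $s_0\ell/\operatorname{cov}(h)$, and $\ell/q\to1$ as $q\to0$.

For part 1 take $s_0=1/n$, so that $\operatorname{cov}(h)=s_0H_n$, and let $q\to0$.

For the other parts let $n\to\infty$, so that $\operatorname{cov}(h)\to s_0(1+\ln(1/s_0))$. With $s_0=\kappa/P$ this limit is $s_0P=\kappa$, and letting $q\to0$ proves part 2. For part 3 take $q=1/\ln(1/\epsilon)$ and $s_0=\epsilon/(2\ell)$. Then $z=\mathbf 1$ has slack $2v=\epsilon$, and $\ln(1/s_0)\sim\ln(1/\epsilon)$. ∎

**Proof of Theorem 10.** *Upper bound.* Let $\sigma\ge0$ be rigid or a coordinate vector. In the second case $\Lambda(\sigma)=1$, so in both cases $\Lambda(\sigma)\le\Lambda_p$.

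Let $\kappa_i$ be the fraction of test examples with margin at least $\mu_i$. Consider the hard classifier that predicts the sign of the score on exactly these examples. By Lemma 14(a), applied to $\sigma/\mu_i$, its error is at most $\delta(\sigma)/\mu_i$. Hence $R^H\kappa_i\le\delta(\sigma)/\mu_i$, and
$$R^H\cdot\frac1n\|F^\top\sigma\|_1=R^H\sum_i(\mu_i-\mu_{i-1})\kappa_i\le\Lambda_p\,\delta(\sigma).$$
A member with $b_i>0$ is itself a hard classifier, so $R^H<\frac12$. Lemma 15 with $r=R^H/\Lambda_p$ now gives $R\ge R^H/\Lambda_p$.

*Lower bound.* We use the small values and monotonicity of $\Lambda_p$ from Theorem 11, whose proof is independent of this one. For $p\le3$, sharpness follows from $R^H\ge R$. So let $p\ge4$ and $\Lambda=\Lambda_p\ge\frac32$.

Choose a rigid $\sigma$ attaining $\Lambda$. After changing signs and scaling, $\sigma\ge0$ and $\sigma^\top\mathbf 1=\mu_J=1$. The margins are rational, so we can choose $N$ with every $N\mu_1/\mu_i$ an integer.

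First apply Lemma 4 on $N$ examples, with
$$f(s)=\max\{\mu_i:\mu_i\le\mu_1/s\},\qquad v=\mu_1\ell .$$
Exactly a fraction $\mu_1/\mu_i$ of the $h_j$ are at least $\mu_i$, so $\operatorname{cov}(h)=\mu_1\Lambda$. The bound $b_0=\mu_1(\Lambda-2\ell)$ is positive because $2\ln2<\frac32$. Also $\int_{(1-q)s}^sf\le v$ for all $s$. In this one-member ensemble, $h$ therefore has conditional error at most $\ell/\Lambda$, and every nonzero hard classifier has conditional error at least $q$.

We now simulate this ensemble by a binary one. For $j\le N$ choose a vertex $x_j$ with score $h_j$. Choose vertices $y_1,\dots,y_{p-1}$ forming a basis of $\sigma^\perp$, and append $T$ copies of each as further test examples. Put $n=N+(p-1)T$ and $b=\frac Nnb_0\mathbf 1$.

Every feasible labeling of the binary ensemble satisfies
$$\sum_{j\le N}h_jz_j=\sigma^\top Fz\ge Nb_0 .$$
So the classifier $h$, extended by zeros, still has conditional error at most $\ell/\Lambda$.

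Conversely, let $z\in[-1,1]^N$ be feasible for the one-member ensemble, and write
$$\sum_{j\le N}z_jx_j=\lambda\mathbf 1+\sum_l\zeta_ly_l .$$
Taking the inner product with $\sigma$ gives $\lambda\ge Nb_0$. The $\zeta_l$ are bounded uniformly in $z$, so we may fix $T$ such that always $|\zeta_l|/T\le1-2q$. Give each copy of $y_l$ the mean label $-\zeta_l/T$. The extended labeling has $Fz=\lambda\mathbf 1\ge nb$, so it is feasible. Under it, either prediction on an appended example is wrong with probability at least $q$.

Given a hard classifier, extend a worst labeling for its restriction to the first $N$ examples. This shows that $R^H\ge q$. Letting $q\to0$ shows that the factor $\Lambda_p$ cannot be lowered. ∎

**Proof of Theorem 11.** Let $\lceil\tau\rceil_\sigma$ denote the smallest margin that is at least $\tau$. Then
$$\Lambda(\sigma)=\int_0^{\mu_J}\frac{d\tau}{\lceil\tau\rceil_\sigma}.\tag{5}$$

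*Upper bound and small cases.* A rigid $\sigma$ can be scaled so that $x^\top\sigma=\det(x,y_1,\dots,y_{p-1})$ for some vertices $y_l$. For a vertex $x$, this determinant is a multiple of $2^{p-1}$. By Hadamard's inequality, its magnitude is at most $p^{p/2}$. Hence $\mu_J/\mu_1\le p^{p/2}$, and (5) gives
$$\Lambda(\sigma)\le1+\ln(\mu_J/\mu_1)\le1+\tfrac12p\ln p.$$
For $p\le3$ only one nonzero margin is possible. For $p=4$ only $8$ and $16$ are possible, and equal weights give two margins in this ratio. Appending a zero weight preserves rigidity when $p\ge2$, so $\Lambda_p$ is nondecreasing.

*A rigid vector for $p=2^t$, $t\ge3$.* Index the coordinates by $\omega\in\{\pm1\}^t$, so that vertices are $\pm1$-valued functions of $\omega$. The functions $\chi_A(\omega)=\prod_{l\in A}\omega_l$, for $A\subseteq[t]$, form a basis. We may therefore define $\sigma$ through the scores $w_A=\sigma^\top\chi_A$.

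List the subsets of size at least three as $A_1,A_2,\dots$, in nondecreasing size, so that $|A_i\setminus A_{i-1}|=1$. Such a list exists because the sets of each size have a revolving-door order, in which neighbors differ by one exchange [NW78]. We relabel each such order so that its first set contains the last set of the previous size. Write $w_i=w_{A_i}$.

For $i\ge2$, let $C_i=A_i\cap A_{i-1}$ and $k_i=2^{|C_i|}=2^{|A_i|-1}\ge4$. Consider the sets
$$A_i\setminus D\quad\text{and}\quad A_{i-1}\setminus D,\qquad \emptyset\ne D\subseteq C_i .$$
They are distinct, smaller than $A_i$, and different from $A_{i-1}$. So each has size at most two or precedes $A_{i-1}$ in the list. Let $S_i$ be the sum of $w_A$ over these sets, and define
$$w_A=0\ \ (|A|\le2),\qquad w_1=1,\qquad w_i=(k_i-1)w_{i-1}-S_i .$$
By induction,
$$0\le S_i\le w_1+\dots+w_{i-2}\le w_{i-1},\qquad w_i\ge(k_i-2)w_{i-1}\ge2w_{i-1}.$$

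Partition $\{\pm1\}^t$ into $k_i$ cells according to the coordinates in $C_i$. The indicator of a cell has the form $\frac1{k_i}\sum_{D\subseteq C_i}\pm\chi_D$, with sign $+$ at $D=\emptyset$. All the signs are $+$ for the cell $Q$ on which those coordinates equal one. The function
$$g_i=\chi_{A_{i-1}}-(\chi_{A_{i-1}}+\chi_{A_i})\mathbf 1_Q$$
takes values $\pm1$, and
$$\sigma^\top g_i=w_{i-1}-\frac{w_{i-1}+w_i+S_i}{k_i}=0 .$$
The expansion of $g_i$ contains $\chi_{A_i}$ with coefficient $-1/k_i$, and contains no later $\chi_{A_l}$. So the $g_i$ with $i\ge2$ and the $\chi_A$ with $|A|\le2$ are $p-1$ independent vertices orthogonal to $\sigma$. Thus $\sigma$ is rigid.

*Its margins are finely spaced.* Turn the vertex $\chi_{A_{i-1}}$ into $\chi_{A_i}$ one cell at a time. Every intermediate function is a vertex. The score goes from $w_{i-1}$ to $w_i$, and each step raises it by at most
$$\frac{w_i-w_{i-1}+S_i}{k_i}=\frac{k_i-2}{k_i}\,w_{i-1}\le w_{i-1}.$$
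Hence $\lceil\tau\rceil_\sigma\le\tau+w_{i-1}$ on $(w_{i-1},w_i]$. This interval contributes to (5) at least
$$\ln\frac{w_i+w_{i-1}}{2w_{i-1}}\ge\ln\frac{k_i-1}2\ge(|A_i|-3)\ln2 .$$
The interval $(0,1]$ contributes at least one. The sets not yet counted have $|A|\le3$, so
$$\Lambda_{2^t}-1\ \ge\ \sum_{A\subseteq[t]}(|A|-3)\ln2\ =\ 2^t\big(\tfrac t2-3\big)\ln2 .$$
This also holds for $t\le2$, where the right side is negative.

*General $p$.* Let $\sigma$ and $\sigma'$ be rigid in dimensions $p,p'\ge2$. Scale $\sigma'$ so that its smallest nonzero margin equals the largest margin of $\sigma$. The vertices $(x,\pm x')$ with $x\perp\sigma$ and $x'\perp\sigma'$ span $\sigma^\perp\oplus\sigma'^\perp$. The shared margin gives one more vertex orthogonal to $(\sigma,\sigma')$, outside that space. So $(\sigma,\sigma')$ is rigid. Its margins include those of both vectors, and (5) gives
$$\Lambda_{p+p'}-1\ge(\Lambda_p-1)+(\Lambda_{p'}-1).$$
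By monotonicity this also holds when $p$ or $p'$ equals one.

Finally, write $p=\sum_i2^{t_i}$ with $t_1>t_2>\cdots$. Then $t_1\ge\log_2p-1$ and $\sum_i2^{t_i}(t_1-t_i)\le2p$. So $\sum_i2^{t_i}t_i\ge p\log_2p-3p$, and
$$\Lambda_p-1\ge\tfrac12p\ln p-\tfrac92p\ln2\ge\tfrac12p\ln p-4p.\qquad∎$$

**Proof of Corollary 12.** Theorems 10 and 11 give the upper bound on the infimum. For the lower bound, assume $R^H\ge q$. Put $\Delta=p^{p/2}$ and $k=\lceil\ln(\Delta/q)/\ell\rceil\ge1$.

Let $\sigma\ge0$ be rigid or a coordinate vector, scaled so that $\mu_J=1$. The classifier $u=F^\top\sigma$ has error $v\le\delta(\sigma)$ by Lemma 14(a). Its nonzero entries have magnitude at least $1/\Delta$. Let $s_0$ be the fraction of its entries that are nonzero.

Since $d(s)\ge qs$, Lemma 3 gives $U(s)-U((1-q)s)\le v$ for all $s$. At $s=s_0$ this yields $s_0\le v\Delta/q$. Iterating it $k$ times yields
$$\tfrac1n\|F^\top\sigma\|_1=U(s_0)\le kv+(1-q)^ks_0\le(k+1)\delta(\sigma).$$
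By Lemma 15, $R\ge1/(k+1)=(2-o(1))\ell/(p\ln p)$. ∎

**Proof of Theorem 13.** We use the hardness of Label Cover [ALMSS98, Raz98]. For every $\gamma>0$ there is an alphabet size $M$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula to a left-regular bipartite graph with a map $\pi_e:[M]\to[M]$ on each edge. An assignment of letters to nodes satisfies $e$ if $\pi_e$ sends the left letter to the right letter. If the formula is satisfiable, some assignment satisfies all edges. Otherwise no assignment satisfies more than a fraction $\gamma$.

Fix an integer $K\ge3$. From one formula build $K$ such instances, with alphabet sizes $M_i$ and parameters $\gamma_1=\frac12$ and $\gamma_{i+1}=\min(\gamma_i,1/(K^2M_i))$. By taking disjoint copies, we may assume that each has the same number $N$ of left nodes.

The test examples are the triples $(i,x,a)$, where $x$ is a left node of instance $i$ and $a\in[M_i]$. Let $L\subseteq\mathbb R^n$ be the subspace of vectors $m$ satisfying two conditions:

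- The sum $\sum_am_{i,x,a}$ has the same value $T$ for all $(i,x)$.
- At each right node, the image of $m_{i,x,\cdot}$ under $\pi_e$, as a signed measure, is the same for all incident edges $e$, where $x$ is the left end of $e$.

The rows of $F$ are a rational basis of $L$, scaled into $[-1,1]^n$, together with their negatives. Set $b=\frac{1-2\epsilon}nF\mathbf 1$, with $\epsilon$ chosen below. In terms of $\eta=(\mathbf 1-z)/2$, feasibility means that $\eta\in[0,1]^n$ and $\eta-\epsilon\mathbf 1\perp L$.

*Satisfiable formulas.* The indicator of satisfying assignments to the left nodes lies in $L$. As a hard classifier it has conditional error $\epsilon$, so $R^H\le\epsilon$. In particular, if $L\perp\mathbf 1$ we can reject the formula outright. Otherwise some $b_i$ is positive, as required.

*Unsatisfiable formulas.* Let $m\in L$ be nonnegative and nonzero, so that $T>0$. Call an entry *heavy* if it is at least one. In instance $i$, give each left node a heavy letter if it has one. Give each right node a random letter from its common image measure, divided by $T$. An edge whose left end has a heavy letter is satisfied with probability at least $1/T$. So at most a fraction $\gamma_iT$ of the left nodes have a heavy letter.

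Each node has at most $\min(T,M_i)$ heavy letters. Instance $i$ therefore has at most
$$NT\min(1,\ M_i/T,\ \gamma_iT)$$
heavy entries. This minimum exceeds $1/K$ only if $1/(K\gamma_i)<T<KM_i$, and these intervals are disjoint. The total number of heavy entries is thus at most $2NT=\frac2K\mathbf 1^\top m$.

For any nonempty set $S$ of examples, linear programming duality now gives
$$\sup\Big\{\sum_{j\in S}\xi_j:\xi\ge0,\ \xi-\mathbf 1\perp L\Big\}=\inf\{\mathbf 1^\top m:m\in L,\ m\ge\mathbf 1_S\}\ge\frac K2|S| .$$
So the system $\xi\ge0$, $\xi-\mathbf 1\perp L$, $\sum_{j\in S}\xi_j\ge K|S|/2$ is feasible. By Cramer's rule it has a solution with entries at most $B$, where $B\ge1$ is independent of $S$ and computable in polynomial time. Choose $\epsilon=1/(KnB)$.

Then $\eta=\epsilon\xi$ is feasible. So predicting $+1$ on $S$ and abstaining elsewhere has conditional error at least $K\epsilon/2$. A hard classifier that predicts $-1$ anywhere has conditional error at least $(1-\epsilon)/n\ge K\epsilon/2$, under $\eta=\epsilon\mathbf 1$. Hence $R^H\ge K\epsilon/2$. As $K$ was arbitrary, the theorem follows. ∎

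### A.2 Ancillary Results

**Lemma 14.** *Writing $m=F^\top\sigma$, every classifier satisfies*
$$\operatorname{err}(u)=\frac12\min_{\sigma\ge0}\Big[-b^\top\sigma+\frac1n\sum_j\big(|u_j|+|m_j-u_j|\big)\Big].\tag{6}$$
*Consequently:*

*(a) If $\sigma\ge0$, and $u_jm_j\ge0$ and $|u_j|\le|m_j|$ for all $j$, then $\operatorname{err}(u)\le\delta(\sigma)$.*

*(b) If $0\le r\le\frac12$ and $\delta(\sigma)\ge\frac rn\|F^\top\sigma\|_1$ for all $\sigma\ge0$, then $R\ge r$.*

*Proof.* Formula (6) is linear programming duality for the maximum over $Z$, as in [BF15, Bal16]. We also have
$$|u_j|+|m_j-u_j|\ge|m_j|+2\big[|u_j|-|m_j|\big]_+,\tag{7}$$
with equality when $u_jm_j\ge0$. This proves (a).

The hypothesis of (b) says that $-b^\top\sigma\ge-\frac{1-2r}n\|m\|_1$. Substitute this into (6) and use
$$|u_j|+|m_j-u_j|-(1-2r)|m_j|\ \ge\ |u_j|+(1-2r)\big(|m_j-u_j|-|m_j|\big)\ \ge\ 2r|u_j|.\qquad∎$$

**Lemma 15.** *Let the ensemble be binary and let $0\le r\le\frac12$. If $\delta(\sigma)\ge\frac rn\|F^\top\sigma\|_1$ for every $\sigma\ge0$ that is rigid or a coordinate vector, then $R\ge r$.*

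*Proof.* The hyperplanes $x^\perp$, over all vertices $x$, cut the nonnegative orthant into pointed polyhedral cones. Both sides of the inequality are linear on each cone. By Lemma 14(b), it suffices to check the inequality on their extreme rays.

An extreme ray $\sigma$ is orthogonal to $p-1$ independent vectors, each a vertex or a coordinate vector $e_i$. If none is a vertex, then $\sigma$ is a multiple of a coordinate vector. Otherwise let $x$ be one of the vertices. Whenever $\sigma_i=0$, flipping the $i$-th coordinate of $x$ gives another vertex orthogonal to $\sigma$. So $e_i$ lies in the span of such vertices, and $\sigma$ is rigid. ∎
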